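\documentclass[twoside,11pt]{article}
\usepackage{jmlr2e}
\usepackage{amsmath,amssymb,enumerate}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\op}{{\rm op}}
\newcommand{\F}{{\rm F}}
\newcommand{\bx}{{\rm box}}
\newcommand{\trans}{^{\scriptscriptstyle \top}}
\newcommand{\lb}{\langle}
\newcommand{\rb}{\rangle}
\DeclareMathOperator*{\argmin}{argmin}

\ShortHeadings{Oracle Inequalities for Every Design and Every Loss}{}
\firstpageno{1}

\begin{document}

\title{Regularization Attains Every Symmetric Convex Oracle Inequality, for Every Design and Every Norm Loss}
\author{Claude}
\date{Autonomous unpublished manuscript}
\editor{}
\maketitle

\begin{abstract}
We determine which oracle inequalities can be stated in terms of a given regularizer, such as the $k$-support norm, the cluster norm or a general $\Theta$-norm, in a linear model with arbitrary design and with the error measured in an arbitrary norm. Let $r$ be even and convex. If some estimator has error at most $r(w)$ at every parameter $w$ under subgaussian noise, then regularization with $r$ itself, paired with a suitable convex data fit, has error at most $4r(w)$. The same holds for noise of bounded covariance, and the data fit is then weighted least squares. This gives a formula, within a factor of two, for the minimax risk over any symmetric convex set. If the competing estimator has to work only under standard Gaussian noise, the factor $4$ becomes $O(\log m)$, where $m$ is the rank of the design, and this is tight up to a factor $\log\log m$. Ordinary least squares does not suffice: with the cluster norm it is polynomially suboptimal on the ball of that norm. For sign invariant problems the data fit can be taken to be a dual $\Theta$-norm, and we give it explicitly for symmetric norms and for multitask regression with a shared design.
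\end{abstract}

\section{Introduction}

We study the statistical guarantees which can be obtained from a regularizer. A norm is usually proposed because the parameters of interest are expected to have small norm. This is the motivation for the $k$-support norm of \citet{AFS12}, the cluster norm of \citet{JBV08}, and the $\Theta$-norms through which \citet{MPS16} unified the two. The last of these papers leaves open the derivation of oracle inequalities for these norms, and the study of general parameter sets $\Theta$. Behind both problems lies a more basic question. What is the best error bound that can be stated in terms of a given norm, and does regularization with that norm attain it?

We consider the linear model
\begin{equation}\label{eq:model}
y=Xw+\eta,\qquad X\in\R^{n\times d},\quad w\in\R^d .
\end{equation}
It includes regression with correlated features, linear inverse problems, matrix completion with a given set of observed entries, and multitask regression. An \emph{oracle inequality} is a bound $\E\|\hat w-w\|\le r(w)$ which holds for all $w$. Here $\|\cdot\|$ is any seminorm, and a typical right hand side is $r(w)=\rho+\lambda\Omega(w)$ for a norm $\Omega$. A minimax bound over a set $K$ is the case in which $r$ is constant on $K$ and infinite elsewhere.

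Our main result is that \emph{the right hand side of an oracle inequality is the regularizer which attains it}. If $r$ is even and convex, and any estimator at all satisfies the inequality under subgaussian noise, then it is satisfied up to a factor $4$ by
\[
\hat w\in\argmin_{w'\in\R^d}\ \varphi(y-Xw')+r(w')
\]
for a suitable convex function $\varphi$. Nothing is assumed about the design or the seminorm. The data fit $\varphi$ depends on the problem. In general it is obtained by duality, and we do not claim that it can be computed efficiently. For the norms of \citet{MPS16} we find it explicitly in two standard models.

\subsection{Related Work}

A general theory exists when the loss is the error in a single linear functional. The minimax risk over a convex set is then governed by a two-point modulus of continuity \citep{Don94}. \citet{JN09} and \citet{PW19} explain this by convex duality between estimators and lower bounds. We follow this idea, with pairs of points replaced by random vectors, which is needed for vector valued estimation.

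A general theory also exists for the Euclidean loss with $X=I$. \citet{Ney23} characterizes the minimax rate over a convex set by its local entropy. Constrained least squares may fail to attain this rate \citep{Cha14,PN24}, and \citet{Ney26} gives fast near optimal estimators over symmetric norm balls. Entropy arguments use the fact that the loss is the metric in which parameters can be told apart. This is no longer true for parameter estimation with a general design, or for other norms.

For other losses and designs, the optimality results known to us need special structure. \citet{MW15} treat orthogonally invariant losses in several matrix models. \citet{JN18} show that linear estimators are optimal up to logarithmic factors for any design, provided that the signal set and the dual unit ball of the loss are spectratopes, a class of sets defined by quadratic constraints. They later proposed polyhedral estimators, which minimize a designed norm of the residual, and proved near optimality in particular cases \citep{JN20}; see also \citet{JN26}. Our estimator is of this kind, as are the Dantzig selector \citep{CT07}, its matrix version \citep{CP11} and its $k$-support version \citep{CCB14}. To our knowledge, no such estimator was known to be near optimal for every symmetric convex set, design and norm.

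Three devices in our proofs come from elsewhere. Letting the noise imitate an independent copy of the signal is the symmetrization argument for arbitrarily varying channels \citep{CN88}. Dual descriptions of classes of laws defined by moment constraints are used for testing by \citet{LRR25}. The bound on a subgaussian conditional mean by mutual information is used by \citet{RZ16}.

\subsection{Contributions}

\begin{itemize}
\item We characterize the achievable even convex oracle inequalities, and show that regularization attains each of them up to a factor $4$. This holds for every design, every even convex loss and every noise model defined by even convex moment constraints (Theorem~\ref{thm:main}). It yields a formula for the minimax risk, and a nonlinear analogue of the Gauss--Markov theorem.
\item We show that regularization competes with every estimator tailored to Gaussian noise up to a factor $16+4\log_2 m$, while remaining valid for all subgaussian noise (Theorem~\ref{thm:gauss}). No estimator with this validity can in general have a factor of smaller order than $\log m/\log\log m$ (Theorem~\ref{thm:gap}).
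\item We show that dual $\Theta$-norms are optimal data fits for all sign invariant problems (Theorem~\ref{thm:theta}). We give explicit optimal programs for the $k$-support and box-norms and their spectral versions (Propositions~\ref{prop:sym} and~\ref{prop:mtl}). For the cluster norm, changing the data fit can reduce the error by a power of the dimension (Proposition~\ref{prop:ls}).
\end{itemize}

\subsection{Notation}

The Euclidean, Frobenius, operator and trace norms are $\|\cdot\|_2$, $\|\cdot\|_\F$, $\|\cdot\|_\op$ and $\|\cdot\|_{\rm tr}$, and $\sigma_1(W)\ge\sigma_2(W)\ge\cdots$ are the singular values of $W$. The symbol $\|\cdot\|$ without a subscript is the seminorm which measures the error. For a vector $u$, we write $u^2$ for the vector of squares and $|u|^\downarrow$ for the nonincreasing rearrangement of the absolute values. The letter $g$ denotes a standard Gaussian vector. A random vector $Z$ is \emph{symmetric} if $-Z$ has the same law. Estimators are measurable functions of $y$, and a bound stated for a minimizer holds for any measurable choice of minimizer.

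\subsection{Organization}

Section~\ref{sec:prelim} recalls the norms and defines noise models. Section~\ref{sec:main} proves the main theorem, and Section~\ref{sec:gauss} treats Gaussian noise. Sections~\ref{sec:theta} and~\ref{sec:mtl} identify the data fit for vector and matrix problems. Section~\ref{sec:ext} gives two extensions and Section~\ref{sec:conc} concludes. A compactness lemma is proved in the appendix.

\section{Preliminaries}\label{sec:prelim}

We use the following facts from \citet{MPS16}. A bounded convex set $\Theta\subset\R^d_{++}$ defines a norm and its dual by
\[
\|w\|_\Theta^2=\inf_{\theta\in\Theta}\sum_i \frac{w_i^2}{\theta_i},\qquad
\|u\|_{*,\Theta}^2=\sup_{\theta\in\Theta}\sum_i\theta_iu_i^2 .
\]
The $k$-support norm corresponds to $\Theta_k=\{\theta\in(0,1]^d:\sum_i\theta_i\le k\}$, and $\|u\|_{*,(k)}^2$ is the sum of the $k$ largest entries of $u^2$. The box-norm corresponds to $\{\theta\in[a,b]^d:\sum_i\theta_i\le da+(b-a)k\}$, and
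\begin{equation}\label{eq:dualbox}
\|u\|_{*,\bx}^2=a\|u\|_2^2+(b-a)\|u\|_{*,(k)}^2 .
\end{equation}
The spectral versions are obtained by applying the norms to singular values, and the spectral box-norm is the cluster norm. The proximity operator of $\frac\lambda2\|\cdot\|_\bx^2$ keeps the singular vectors and multiplies the $i$-th singular value by $\theta_i/(\theta_i+\lambda)$, for some $\theta_i\in[a,b]$.

We first show why the data fit must be allowed to vary. A minimizer of the squared error plus an increasing function of a norm is the Euclidean projection of the observation onto some ball of that norm. The next result therefore covers every tuning of cluster norm regularization.

\begin{proposition}\label{prop:ls}
Consider the spectral box-norm on $\R^{d\times d}$ with $k=b=1$ and $a=d^{-1/4}$, and let $K$ be its ball of radius $R=d^{1/4}$. Let $Y=W+E$, where $E$ has independent $N(0,1/d)$ entries and $d$ is large.
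\begin{enumerate}[(i)]
\item There is $W\in K$ such that $\E\|\hat W-W\|_\F^2\ge d^{1/2}/16$ whenever $\hat W$ is the Frobenius projection of $Y$ onto a ball of the norm, of any data dependent radius.
\item If $\hat W$ minimizes $\|Y-W'\|_\op$ over $W'\in K$, then $\E\|\hat W-W\|_\F^2\le12\,d^{1/4}$ for all $W\in K$.
\end{enumerate}
\end{proposition}

\begin{proof}
(i) Take $W=Re_1e_1\trans$, which has norm $R$. With probability at least $1/2$ we have $\|E\|_\op\le3$ and $\|E\|_\F^2\ge d/2+18$. By Lagrange duality, $\hat W$ is the value of the above proximity operator for some $\lambda\in[0,\infty]$. If $\lambda\ge1$, then $\|\hat W\|_\op\le\|Y\|_\op/2$, so the squared error is at least $(R-3)^2/4\ge d^{1/2}/8$. If $\lambda<1$, then $\sigma_i(\hat W)\ge\frac a2\sigma_i(Y)\ge\frac a2\sigma_{i+1}(E)$. Since $W$ has rank one,
\[
\|\hat W-W\|_\F^2\ge\sum_{i\ge2}\sigma_i(\hat W)^2\ge\frac{a^2}4\big(\|E\|_\F^2-2\|E\|_\op^2\big)\ge\frac{d^{1/2}}8 .
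\]
(ii) The error $V=\hat W-W$ satisfies $\|V\|_\bx\le2R$ and $\|V\|_\op\le2\|E\|_\op$. Put $s=\|V\|_\F^2$. Then $s\le\|V\|_\bx\|V\|_{*,\bx}$, so \eqref{eq:dualbox} gives $s^2\le4R^2(as+\|V\|_\op^2)$. Hence $s\le4aR^2+4R\|E\|_\op$, and $\E\|E\|_\op\le2$.
\end{proof}

We now describe the noise. An even convex function attains its minimum at the origin, so the expectations below are well defined.

\begin{definition}\label{def:noise}
Let $\Psi$ be a family of even convex functions $\R^n\to\R$, and let $\cN$ be the set of laws of random vectors $\eta$ such that $\E\psi(\eta)\le0$ for all $\psi\in\Psi$. We call $\cN$ a \emph{noise model} if it contains a law whose support is $\R^n$. Its set of \emph{data fits}, denoted by $\Phi$, is the closure under locally uniform convergence of the finite nonnegative combinations of members of $\Psi$.
\end{definition}

We write $\eta\in\cN$ when the law of $\eta$ is in $\cN$. By Lemma~\ref{lem:compact} in the appendix, every $\varphi\in\Phi$ is even and convex, and $\varphi(0)\le\E\varphi(\eta)\le0$ for all $\eta\in\cN$. There are two main examples.
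\begin{itemize}
\item The \emph{subgaussian model} is given by the functions $\cosh\lb t,u\rb-\exp(\|t\|_2^2/2)$, $t\in\R^n$. It contains every $\eta$ such that $\E\exp\lb t,\eta\rb\le\exp(\|t\|_2^2/2)$ for all $t$, and each of its symmetric members has this property. Its members satisfy $\E\eta\eta\trans\preceq I$.
\item The \emph{covariance model} with matrix $\Sigma\succ0$ is given by the functions $\lb t,u\rb^2-t\trans\Sigma t$. It consists of the laws with $\E\eta\eta\trans\preceq\Sigma$. Its data fits are the functions $u\trans Qu-{\rm tr}(Q\Sigma)$ with $Q\succeq0$.
\end{itemize}

\begin{definition}
A random vector $Z\in\R^d$ is \emph{noise-like} if it is symmetric, takes finitely many values, and $XZ\in\cN$.
\end{definition}

In the subgaussian model this notion includes the priors of the classical lower bounds. Let $Xv_1,\dots,Xv_N$ be orthogonal and let the $\epsilon_i$ be independent random signs. If $\|Xv_i\|_2\le1$, then $\epsilon_1v_1$ (Le Cam) and $\sum_i\epsilon_iv_i$ (Assouad) are noise-like. If $\|Xv_i\|_2=\E\max_{j\le N}|g_j|$, which is of order $\sqrt{\log N}$, then a uniform choice $Z$ among the $\pm v_i$ (Fano) is noise-like, because $XZ$ is a conditional expectation of a standard Gaussian vector.

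\section{Oracle Inequalities for General Regularizers}\label{sec:main}

A \emph{loss} is an even convex function $\ell:\R^d\to[0,\infty)$. A \emph{risk bound} is an even function $r:\R^d\to[0,\infty]$ with $r(0)<\infty$ such that, for some $\kappa\ge1$,
\begin{equation}\label{eq:kappa}
r\Big(\frac{v+w}2\Big)\le\kappa\,\frac{r(v)+r(w)}2,\qquad v,w\in\R^d .
\end{equation}
The main case is that of convex $r$, for which $\kappa=1$.

\begin{theorem}\label{thm:main}
Fix a design $X$, a noise model $\cN$, a loss $\ell$ and a risk bound $r$. Each of the following statements implies the next.
\begin{enumerate}[(a)]
\item For every symmetric $\eta\in\cN$ there is an estimator $\delta$, which may depend on the law of $\eta$, such that $\E\,\ell(\delta(Xw+\eta)-w)\le r(w)$ for all $w$.
\item $\E\,\ell(Z/2)\le\E\,r(Z)$ for every noise-like $Z$.
\item There is $\varphi\in\Phi$ such that $\ell(v/2)\le\varphi(Xv)+r(v)$ for all $v\in\R^d$.
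\item There is $\varphi\in\Phi$ such that any minimizer $\hat w$ of $w'\mapsto\varphi(y-Xw')+\kappa r(w')$ satisfies, in the model \eqref{eq:model},
\[
\E\,\ell\Big(\frac{\hat w-w}4\Big)\le\kappa\,r(w)\qquad\text{for all } w\in\R^d\text{ and all }\eta\in\cN .
\]
\end{enumerate}
\end{theorem}

\begin{proof}
(a)$\Rightarrow$(b). Let $Z$ be noise-like and let $Z'$ be an independent copy. Let $\delta$ be the estimator provided for the noise $XZ'$, and put $D=\delta(XZ+XZ')$. Conditioning on $Z$ gives $\E\ell(D-Z)\le\E r(Z)$. Exchanging $Z$ and $Z'$ leaves $D$ unchanged, so also $\E\ell(D-Z')\le\E r(Z)$. Since $\E Z'=0$ and $\ell$ is even and convex,
\[
\E\,\ell(Z/2)\le\E\,\ell\Big(\frac{Z-Z'}2\Big)\le\frac{\E\ell(D-Z)+\E\ell(D-Z')}2\le\E\,r(Z).
\]

(b)$\Rightarrow$(c). Put $h(v)=\ell(v/2)-r(v)$ on the set where $r$ is finite. Let $S$ be a finite subset of this set which contains $0$, and let $0<\varepsilon\le1$. For a probability vector $p$ on $S$, write $\E_p$ for the expectation over $v\sim p$.

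Suppose that $\E_p\psi(Xv)\le0$ for all $\psi\in\Psi$. Then $v$ multiplied by a random sign is noise-like, and since $h$ is even, (b) gives $\E_ph\le0$. Therefore the closed sets
\[
\{p:\E_ph\ge\varepsilon\}\qquad\text{and}\qquad\{p:\E_p\psi(Xv)\le0\},\quad\psi\in\Psi,
\]
have empty intersection. The simplex is compact, so this is already true for finitely many functions $\psi_1,\dots,\psi_q$. The linear program
\[
\max\big\{\E_ph:\ \E_p\psi_j(Xv)\le0,\ j=1,\dots,q\big\}
\]
thus has value less than $\varepsilon$. It is feasible, because $\psi_j(0)\le0$ and so the point mass at $0$ satisfies the constraints. Linear programming duality gives multipliers $\alpha_j\ge0$ such that
\[
h(v)-\sum_j\alpha_j\psi_j(Xv)\le\varepsilon,\qquad v\in S .
\]
Consequently the closed sets $\{\varphi\in\Phi:\varphi(Xv)\ge h(v)-\varepsilon\}$, indexed by $v$ and $\varepsilon$, have the finite intersection property. Those with $v=0$ are compact by Lemma~\ref{lem:compact}. Hence all of them have a common element, and it satisfies (c).

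(c)$\Rightarrow$(d). Let $F$ be the objective in (d), with $\var\!$ $\varphi$ from (c). For any $w,w'$ put $v=(w'-w)/2$. Then $Xv$ is the midpoint of $y-Xw$ and $-(y-Xw')$. By (c), the convexity and evenness of $\varphi$, and \eqref{eq:kappa},
\begin{equation}\label{eq:pointwise}
\ell\Big(\frac{w'-w}4\Big)\le\frac{F(w)+F(w')}2 .
\end{equation}
Take for $w$ the true parameter and $w'=\hat w$. The right hand side is at most $F(w)=\varphi(\eta)+\kappa r(w)$, and $\E\varphi(\eta)\le0$.
\end{proof}

Statement (d) is of the same form as (a), so the four statements are equivalent up to the constants shown. The competitor in (a) knows the law of the noise, whereas the program in (d) does not. If the minimum is not attained, \eqref{eq:pointwise} shows that an $\varepsilon$-minimizer satisfies the same bound with $\varepsilon/2$ added. For convex $r$ and $\ell=\|\cdot\|$ we obtain the claim in the introduction. In particular, $r$ may be any convex increasing function of a $\Theta$-norm, of its spectral version, or of the centered cluster norm.

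\subsection{Two Consequences}

In the covariance model the data fits are quadratic.

\begin{corollary}\label{cor:gm}
Let $r$ be a convex risk bound. Suppose that some estimator satisfies $\E\|\delta(y)-w\|\le r(w)$ for all $w$ and all symmetric noise with covariance at most $\Sigma$. Then there is $Q\succeq0$ such that any minimizer $\hat w$ of
\[
(y-Xw')\trans Q\,(y-Xw')+r(w')
\]
satisfies $\E\|\hat w-w\|\le4r(w)$ for all $w$, whenever $\E\eta\eta\trans\preceq\Sigma$.
\end{corollary}

The Gauss--Markov theorem compares weighted least squares with linear unbiased estimators. Corollary~\ref{cor:gm} compares its regularized form with all estimators.

Next, let $K$ be a symmetric compact convex set, and define the modulus
\[
\omega(K)=\sup\big\{\E\|Z\|:\ Z\text{ is noise-like and takes values in }K\big\}.
\]

\begin{corollary}\label{cor:minimax}
For every noise model, design and seminorm,
\[
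\frac12\,\omega(K)\ \le\ \inf_\delta\ \sup_{w\in K,\ \eta\in\cN}\E\|\delta(Xw+\eta)-w\|\ \le\ 2\,\omega(K).
\]
The upper bound is attained by minimizing $\varphi(y-Xw')$ over $w'\in K$, for some $\varphi\in\Phi$.
\end{corollary}

\begin{proof}
Let $r$ equal $\rho$ on $K$ and $\infty$ elsewhere. Statement (b) says that $\omega(K)\le2\rho$. The lower bound follows from (a)$\Rightarrow$(b), and the upper bound from (b)$\Rightarrow$(d) with $\rho=\omega(K)/2$.
\end{proof}

In the subgaussian model, restricting $Z$ to two values $\pm v$ gives $\sup\{\|v\|:v\in K,\ \|Xv\|_2\le1\}$, which is the modulus of continuity of \citet{Don94} up to normalization. Corollary~\ref{cor:minimax} identifies its replacement for a general loss.

\begin{remark}\label{rem:ball}
A minimax bound $\rho$ on a ball $\{\Omega\le R\}$ extends to an oracle inequality on the whole space. Let $\varphi$ be given by (c) for the ball. For any $v$, apply (c) to $v/t$ with $t=\max(1,\Omega(v)/R)$. Since $\varphi$ is convex and $\varphi(0)\le0$,
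\[
\|v\|/2\le t\varphi(Xv/t)+t\rho\le\varphi(Xv)+\rho+\rho\,\Omega(v)/R .
\]
So the penalized estimator has risk at most $4\rho(1+\Omega(w)/R)$ at every $w$.
\end{remark}

\section{Gaussian Noise}\label{sec:gauss}

The proof of (a)$\Rightarrow$(b) chooses the law of the noise. We now give the competitor the advantage that the noise is exactly standard Gaussian. From here on, \emph{subgaussian} and \emph{noise-like} refer to the subgaussian model unless we say otherwise.

\begin{theorem}\label{thm:gauss}
Let $X$ have rank $m\ge1$ and let $r$ be a convex risk bound. Suppose that some estimator satisfies $\E\|\delta(Xw+g)-w\|\le r(w)$ for all $w$. Then there is an even convex function $\varphi$ such that any minimizer $\hat w$ of $\varphi(y-Xw')+r(w')$ satisfies
\[
\E\|\hat w-w\|\le(16+4\log_2m)\,r(w)
\]
for all $w$ and all subgaussian noise.
\end{theorem}

A noise-like vector may be easy to estimate in Gaussian noise. In that case we replace it by its posterior mean, which is close to it in the loss and carries at most a quarter of its energy. After about $\log m$ repetitions, two-point testing applies.

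\begin{proof}
Let $Z_0$ be noise-like with $\bar r=\E r(Z_0)<\infty$. With independent standard Gaussian vectors $g_0,g_1,\dots$, define
\[
Y_j=XZ_j/2+g_j,\qquad Z_{j+1}=\E[Z_j\mid Y_j].
\]
Each $Z_j$ lies in the convex hull of the support of $Z_0$. We may assume that $\bar r$ bounds all the quantities $\E r(Z_j)$. Indeed, let $\tilde r$ be the largest convex function on this polytope which is at most $r$ on the support of $Z_0$. It is continuous, it dominates $r$, and Jensen's inequality gives $\E r(Z_j)\le\E\tilde r(Z_j)\le\E\tilde r(Z_0)=\bar r$. Jensen's inequality also gives
\begin{equation}\label{eq:mgf}
\E\exp\lb t,XZ_j\rb\le\exp(\|t\|_2^2/2),\qquad t\in\R^n .
\end{equation}
Since $r$ is even and convex, $r(0)\le r(z/2)\le r(z)$ for all $z$.

\emph{Each step changes the vector little.} Applying the hypothesis at $w=Z_j/2$ gives $\E\|Z_j-2\delta(Y_j)\|\le2\bar r$. Taking the conditional expectation given $Y_j$ inside the norm gives $\E\|Z_{j+1}-2\delta(Y_j)\|\le2\bar r$. Hence
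\begin{equation}\label{eq:step}
\E\|Z_j-Z_{j+1}\|\le4\bar r .
\end{equation}

\emph{Each step reduces the energy.} Let $\mu$ be the law of $XZ_j$, and let $\nu$ be a law with mean $s$. The variational formula for relative entropy and \eqref{eq:mgf} give $\lb t,s\rb\le{\rm KL}(\nu\,\|\,\mu)+\|t\|_2^2/2$. Taking $t=s$ yields $\|s\|_2^2\le2\,{\rm KL}(\nu\,\|\,\mu)$. Apply this to the conditional law of $XZ_j$ given $Y_j$ and average. The average of the relative entropy is the mutual information, and $I(S;S+g)\le\E\|S\|_2^2/2$ for any $S$ independent of $g$. Thus
\[
\E\|XZ_{j+1}\|_2^2\le2\,I(XZ_j;Y_j)\le\tfrac14\,\E\|XZ_j\|_2^2 .
\]
The vector $XZ_0$ lies in a subspace of dimension $m$ and has covariance at most $I$, so $\E\|XZ_0\|_2^2\le m$. For $J=\lceil\log_4m\rceil$ we obtain $\E\|XZ_J\|_2^2\le1$.

\emph{A vector of small energy has small loss.} Let $\|Xv\|_2\le1$. The minimum of the densities of $Xv+g$ and $-Xv+g$ has integral at least $\Prob(|N(0,1)|\ge1)>5/16$. Since $\|\delta-v\|+\|\delta+v\|\ge2\|v\|$, adding the hypotheses at $v$ and $-v$ gives $\|v\|\le\frac{16}5r(v)$. For arbitrary $z$, put $t=\max(1,\|Xz\|_2)$ and apply this to $z/t$. By convexity, $t\,r(z/t)\le r(z)+(t-1)r(0)$. Also $t-1\le\|Xz\|_2^2/4$. Therefore
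\[
\|z\|\le\frac{16}5\Big(r(z)+\frac{\|Xz\|_2^2}4\,r(0)\Big),\qquad\text{and so}\qquad\E\|Z_J\|\le4\bar r .
\]

Together with \eqref{eq:step}, this gives $\E\|Z_0\|\le4(J+1)\bar r$. This is statement (b) of Theorem~\ref{thm:main} for the loss $\ell=\|\cdot\|/(2J+2)$. Statement (d) then gives the risk bound $8(J+1)r(w)$, and $8(J+1)\le16+4\log_2m$.
\end{proof}

In particular, the minimax risk over $K$ under standard Gaussian noise lies between $\omega(K)/(8+2\log_2m)$ and $2\omega(K)$.

\subsection{The Logarithmic Factor Is Needed}

The next result shows that exact knowledge of a Gaussian noise law can be worth almost the full logarithmic factor.

\begin{theorem}\label{thm:gap}
For every sufficiently large integer $J$ there are a dimension $d\le2J^{26(J+1)}$, a design $X$, a symmetric compact convex set $K\subset\R^d$ and a seminorm with the following properties.
\begin{enumerate}[(i)]
\item For some symmetric subgaussian noise, every estimator has maximal risk at least $J/2$ over $K$.
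\item For standard Gaussian noise, some estimator has maximal risk at most $7$ over $K$.
\end{enumerate}
Hence the factor in Theorem~\ref{thm:gauss} cannot be replaced by $o(\log m/\log\log m)$.
\end{theorem}

The parameter is a flow on a tree. Under Gaussian noise, the empirical variances on each level reveal where the flow passes on the level above.

\begin{proof}
Put $\tau=J^{-3}$, $M=J^6$ and $B=J^{20}$. Take a rooted tree with levels $0,\dots,J+1$, in which every node above the last level has $BM$ children, divided into $B$ blocks of size $M$. We write $u\prec v$ when $u$ is a child of $v$. The coordinates of $w$ are indexed by the nodes. We call $w$ a \emph{flow} if $\sum_{u\in\beta}w_u=w_v$ for every block $\beta$ of children of every node $v$. Define
\[
K=\big\{\text{flows }w:\ |w|\le p\text{ coordinatewise, for some flow }p\ge0\text{ with }p_{\rm root}=1\big\}.
\]
This set is symmetric, compact and convex. The design centers each block, that is, $(Xw)_u=w_u-w_v/M$ for $u\prec v$. The seminorm is
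\[
\|w\|=\sum_{j=0}^{J-1}\big(\text{mean of the }B^j\text{ largest values of }|w_v|\text{ on level }j\big).
\]

(i) Call the root active. In each block of children of an active node, choose one node independently and uniformly and call it active. Let $Z$ be the indicator of the active nodes, multiplied by one random sign. Then $Z\in K$, and $\|Z\|=J$ because level $j$ has $B^j$ active nodes.

Condition on the sign and on the choices at higher levels. The restriction of $XZ$ to a block $\beta$ is then either zero, or a centered uniformly random basis vector up to sign. The contribution of the block to $\lb t,XZ\rb$ has mean zero and lies in an interval of length $\sqrt2\|t_\beta\|_2$. Hoeffding's lemma, applied from the last level upwards, gives $\E\exp\lb t,XZ\rb\le\exp(\|t\|_2^2/4)$. So $Z$ is noise-like, and the proof of (a)$\Rightarrow$(b) in Theorem~\ref{thm:main} gives (i) for the noise $XZ$.

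(ii) \emph{The estimator.} Let $y=Xw+g$, where $w\in K$ is dominated by the flow $p$. For a node $u$ on the levels $1,\dots,J$, put
\[
s_u=\frac1B\sum_{x\prec u}(Xw)_x^2=\frac1B\sum_{x\prec u}w_x^2-\frac{w_u^2}M,\qquad
\hat s_u=\frac1B\sum_{x\prec u}(y_x^2-1).
\]
Note that $s_u\le p_u^2\le1$. Call $u$ \emph{selected} if $\hat s_u>2\tau^2$. For $v$ on the levels $0,\dots,J-1$, let $\hat w_v$ be the projection onto $[-1,1]$ of
\[
\frac1B\sum_{u\prec v,\ u\text{ selected}}y_u ,
\]
and let $\xi_v$ be the same expression with $g_u$ in place of $y_u$. The other coordinates of $\hat w$ do not affect the loss.

\emph{The good event.} Let $\mathcal G$ be the event that $|\hat s_u-s_u|\le\tau^2$ for all $u$ and $|\xi_v|\le\tau$ for all $v$. The variable $B(\hat s_u-s_u)$ is the sum of a centered $\chi^2$ variable with $BM$ degrees of freedom and a centered Gaussian variable of variance at most $4B$. Each exceeds $B\tau^2/2$ in absolute value with probability at most $2\exp(-B\tau^4/(32M))=2\exp(-J^2/32)$. The selection of the children of $v$ is independent of their own noise. Hence $\xi_v$ is conditionally Gaussian with variance at most $M/B$, and $|\xi_v|>\tau$ has probability at most $2\exp(-J^2/32)$ as well. Since $\log d=O(J\log J)$, the event $\mathcal G$ fails with probability at most $1/(2J)$ for large $J$. The loss never exceeds $2J$, so it suffices to show that $\|\hat w-w\|\le6$ on $\mathcal G$.

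On $\mathcal G$, a selected node has $p_u>\tau$, so each block contains at most $1/\tau$ selected nodes. Since $w_v=B^{-1}\sum_{u\prec v}w_u$ and $1/(\tau M)=\tau$,
\begin{equation}\label{eq:miss}
|\hat w_v-w_v|\le\frac1B\sum_{u\prec v,\ u\text{ not selected}}|w_u|+2\tau .
\end{equation}
A node $u$ which is not selected has $s_u\le3\tau^2$, and hence
\begin{equation}\label{eq:energy}
\frac1B\sum_{x\prec u}w_x^2\le3\tau^2+\frac1M=4\tau^2 .
\end{equation}

\emph{The mass which is missed.} Call a node \emph{heavy} if $p_v\ge1/J$ and \emph{light} otherwise. Children of light nodes are light, and a node has at most $BJ$ heavy children. For heavy $v$ on the levels $0,\dots,J$, let $e_v$ be $B^{-1}$ times the sum of $p_u$ over the light children $u$ of $v$. For light $v$ let $e_v=0$. Put
\[
H_j=B^{-j}\sum_{v\text{ heavy on level }j}p_v,\qquad D_j=B^{-j}\sum_{v\text{ on level }j}e_v .
\]
Then $H_0=1$ and $H_{j+1}=H_j-D_j$, so $\sum_{j=0}^JD_j\le1$.

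Let $u$ be heavy and not selected. Split the sum $w_u=B^{-1}\sum_{x\prec u}w_x$ into light and heavy children. The Cauchy--Schwarz inequality and \eqref{eq:energy} give $|w_u|\le e_u+2\tau\sqrt J$. For heavy $v$, the first term in \eqref{eq:miss} is therefore at most $e_v+B^{-1}\sum_{u\prec v}e_u+2\tau J^{3/2}$. For light $v$ it is at most $p_v<1/J$. In both cases,
\[
|\hat w_v-w_v|\le e_v+\frac1B\sum_{u\prec v}e_u+\frac4J .
\]
Level $j$ thus contributes at most $D_j+D_{j+1}+4/J$ to the seminorm, and the total is at most $6$.

Finally, $J\le m\le d$, so the ratio $J/14$ is at least a constant times $\log m/\log\log m$.
\end{proof}

\section{$\Theta$-Norms as Data Fits}\label{sec:theta}

We now return to the family of $\Theta$-norms. A norm is \emph{absolute} if it is invariant under sign changes of the coordinates. For diagonal designs and absolute norms, the data fit can always be found among the duals of this family. In view of Remark~\ref{rem:ball}, we consider bounds of the form $\rho+\lambda\Omega(w)$ with $\rho,\lambda>0$.

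\begin{theorem}\label{thm:theta}
Let $X\in\R^{d\times d}$ be diagonal and let $\|\cdot\|$ and $\Omega$ be absolute norms. Suppose that some estimator satisfies $\E\|\delta(y)-w\|\le\rho+\lambda\Omega(w)$ for all $w$ and all symmetric subgaussian noise. Then there is a bounded convex set $\Theta\subset\R^d_{++}$ such that any minimizer $\hat w$ of
\[
\|y-Xw'\|_{*,\Theta}+\lambda\Omega(w')
\]
satisfies $\E\|\hat w-w\|\le24\sigma\rho+4\lambda\Omega(w)$ whenever $y=Xw+\sigma\eta$, with $\sigma\ge0$ and $\eta$ subgaussian.
\end{theorem}

\begin{proof}
Consider the noise model $\cN'$ given by the functions
\[
\exp\lb\theta,u^2\rb-\exp\Big(2\sum_i\theta_i\Big),\qquad\theta\in[0,1/4]^d .
\]
It contains every subgaussian $\eta$, because
\begin{equation}\label{eq:square}
\E\exp\lb\theta,\eta^2\rb=\E\cosh\Big(\sum_i\sqrt{2\theta_i}\,g_i\eta_i\Big)\le\prod_i(1-2\theta_i)^{-1/2}\le\exp\Big(2\sum_i\theta_i\Big).
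\end{equation}

Let $Z$ be noise-like for $\cN'$, and multiply its coordinates by independent random signs to obtain $\tilde Z$. Given $t$, put $\theta_i=\min(t_i^2/2,1/4)$. The bounds $\cosh x\le\exp(x^2/2)$ and $\cosh(t_iu_i)\le\exp(t_i^2+u_i^2/4)$ show that $\cosh(t_iu_i)\le\exp(t_i^2+\theta_iu_i^2)$. As $X$ is diagonal,
\[
\E\exp\lb t,X\tilde Z\rb=\E\prod_i\cosh\big(t_i(XZ)_i\big)\le\exp(2\|t\|_2^2).
\]
So $\tilde Z/2$ is noise-like for the subgaussian model. By (a)$\Rightarrow$(b) in Theorem~\ref{thm:main}, and since both norms are absolute, $\E\|Z\|/2\le2\rho+\lambda\E\Omega(Z)$. Now (b)$\Rightarrow$(c), applied to $\cN'$, gives
\begin{equation}\label{eq:H}
\|v\|/2\le H\big((Xv)^2\big)+\lambda\Omega(v),\qquad v\in\R^d,
\end{equation}
where $H(u^2)=2\rho+\varphi(u)$ for a data fit $\varphi$ of $\cN'$. By the form of these data fits, $H$ is continuous, convex and nondecreasing on $\R^d_+$. Moreover $0\le H(0)\le2\rho$, and $\E H(\eta^2)\le2\rho$ for subgaussian $\eta$.

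The set $C=\{z\in\R^d_+:H(z)\le4\rho\}$ is closed, convex and downward closed, and contains a neighborhood of $0$ in $\R^d_+$. Its gauge is therefore $\gamma(z)=\max_{\theta\in\Theta_0}\lb\theta,z\rb$, where $\Theta_0$ is the compact convex set of all $\theta\ge0$ with $\lb\theta,z\rb\le1$ on $C$. Applying \eqref{eq:H} to $v/t$, and letting $t^2$ decrease to $\gamma((Xv)^2)$, gives
\[
\|v\|/2\le4\rho\sqrt{\gamma((Xv)^2)}+\lambda\Omega(v).
\]
For $s=1+H(z)/(2\rho)$, convexity gives $H(z/s)\le H(z)/s+H(0)\le4\rho$. Hence $\gamma(z)\le s$, and so $\E\gamma(\eta^2)\le2$.

Let $\Theta=16\rho^2\big(\Theta_0+\frac1{4d}(1,\dots,1)\big)$. Then
\[
\|v\|/2\le\|Xv\|_{*,\Theta}+\lambda\Omega(v),\qquad\E\|\eta\|_{*,\Theta}^2\le16\rho^2\big(2+\tfrac14\big)=36\rho^2 .
\]
As in \eqref{eq:pointwise}, we conclude that $\|\hat w-w\|\le4\sigma\|\eta\|_{*,\Theta}+4\lambda\Omega(w)$.
\end{proof}

\subsection{Symmetric Norms}

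A symmetric gauge function is an absolute norm which is also invariant under permutations. The $k$-support and box-norms are examples. For such norms a single data fit is optimal, whatever the loss and the regularizer. It is the dual $\Theta$-norm
\[
\Gamma(u)=\max_{1\le k\le d}\frac{\|u\|_{*,(k)}}{\sqrt{k\log(ed/k)}},
\]
which can be evaluated by sorting. A related constraint appears in the ordered Dantzig selector of \citet{LBB16}.

\begin{proposition}\label{prop:sym}
There is an absolute constant $c>0$ such that the following holds. Under the hypothesis of Theorem~\ref{thm:theta}, let $X=I$ and let $\|\cdot\|$ and $\Omega$ be symmetric gauge functions. Then any minimizer $\hat w$ of $(\rho/c)\,\Gamma(y-w')+\lambda\Omega(w')$ satisfies $\E\|\hat w-w\|\le16\rho/c+4\lambda\Omega(w)$ for all $w$ and all subgaussian noise.
\end{proposition}

\begin{proof}
Let $\bar g=\E|g|^\downarrow$. Splitting the coordinates into $k$ groups and taking the largest in each shows that $\sum_{i\le k}\bar g_i\ge c\,k\sqrt{\log(ed/k)}$ for all $k$, with an absolute $c>0$. If $\Gamma(v)\le c$, the Cauchy--Schwarz inequality gives $\sum_{i\le k}|v|^\downarrow_i\le\sum_{i\le k}\bar g_i$ for all $k$. So $v$ is a convex combination of signed permutations of $\bar g$.

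A uniformly random signed permutation of $\bar g$ is the conditional expectation of $g$ given its signs and the order of its absolute values. By Jensen's inequality, a uniformly random signed permutation of $v$ is therefore noise-like. Theorem~\ref{thm:main} gives $\|v\|/2\le\rho+\lambda\Omega(v)$. By homogeneity, $\|v\|/2\le(\rho/c)\Gamma(v)+\lambda\Omega(v)$ for every $v$.

By \eqref{eq:pointwise}, it remains to show that $\E\Gamma(\eta)\le4$. Summing \eqref{eq:square} over the sets of $k$ coordinates gives $\E\exp(\|\eta\|_{*,(k)}^2/4)\le\exp(\frac32k\log(ed/k))$. Hence, for $s\ge1$,
\[
\Prob\big(\Gamma(\eta)^2>6+4s\big)\le\sum_{k\ge1}e^{-sk}\le2e^{-s},
\]
and so $\E\Gamma(\eta)^2\le13$.
\end{proof}

\section{Multitask Learning}\label{sec:mtl}

Consider $T$ regression tasks with a shared design, $Y=XW+E$, where the columns of $W\in\R^{d\times T}$ are the task vectors. Let $P$ be the orthogonal projection onto the column space of $X$. A seminorm is \emph{right invariant} if it is unchanged when $W$ is multiplied on the right by an orthogonal matrix. The spectral $k$-support and box-norms are right invariant, as are the estimation loss $\|\cdot\|_\F$ and the prediction loss $\|S^{1/2}\cdot\|_\F$ for any test covariance $S$. Here the data fit is explicit, and no logarithm is lost under Gaussian noise. The design may be arbitrarily ill conditioned.

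\begin{proposition}\label{prop:mtl}
Let ${\rm rank}(X)\le T$, let $E$ have independent standard Gaussian entries, and let $\|\cdot\|$ and $\Omega$ be right invariant seminorms. Suppose that some estimator satisfies $\E\|\delta(Y)-W\|\le\rho+\lambda\Omega(W)$ for all $W$. Then any minimizer $\hat W$ of
\[
F(W')=\frac\rho{\sqrt T}\,\|P(Y-XW')\|_\op+2\lambda\,\Omega(W')
\]
satisfies $\E\|\hat W-W\|\le20\,(\rho+\lambda\Omega(W))$ for all $W$.
\end{proposition}

\begin{proof}
Fix $V$ with $\|XV\|_\op\le\sqrt T$. Take the prior $W=VG/\sqrt T$, where $G$ is a $T\times T$ standard Gaussian matrix. The operator norm ball is the convex hull of the orthogonal matrices, so $\Omega(VG)\le\|G\|_\op\Omega(V)$. Since $\E\|G\|_\op\le2\sqrt T$, the average risk of $\delta$ is at most $\rho+2\lambda\Omega(V)$.

Given $Y$, the columns of $G$ are independent and Gaussian, with covariance $(I+V\trans X\trans XV/T)^{-1}\succeq I/2$. By convexity and symmetry, the average risk of any estimator is thus at least $\E\|VG\|/\sqrt{2T}$.

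In the polar decomposition $G=US$ the two factors are independent, and $\E S=\alpha I$ with $\alpha=\E\|G\|_{\rm tr}/T$. Jensen's inequality gives $\E\|VG\|\ge\alpha\|V\|$. Furthermore
\[
\frac2\pi T^2\le(\E\|G\|_\F)^2\le\E\|G\|_{\rm tr}\ \E\|G\|_\op ,
\]
so $\alpha\ge\sqrt T/\pi$. It follows that $\|V\|\le\sqrt2\,\pi\,(\rho+2\lambda\Omega(V))$. By homogeneity, every $V$ satisfies
\[
\|V\|\le5\Big(\frac\rho{\sqrt T}\|XV\|_\op+2\lambda\Omega(V)\Big).
\]
For $V=\hat W-W$ the right hand side is at most $5(F(\hat W)+F(W))\le10F(W)$. Finally, $\E\|PE\|_\op\le2\sqrt T$.
\end{proof}

When $\Omega$ is the spectral $k$-support norm or box-norm, this is a convex program whose objective is evaluated by two singular value decompositions and the algorithm of \citet{MPS16}.

\section{Extensions}\label{sec:ext}

\subsection{Sparsity and Rank}

Condition \eqref{eq:kappa} holds with $\kappa=2$ when $r(w)=f(\|w\|_0)$ or $r(W)=f({\rm rank}(W))$, for $f$ nonnegative, nondecreasing and subadditive. Hence Theorem~\ref{thm:main} also characterizes the sparse and low rank oracle inequalities of this form, for every design and norm. Each is attained up to a factor $8$ by penalizing with $2r$. The resulting program is not convex.

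\subsection{Nearly Gaussian Noise}

The advantage in Theorem~\ref{thm:gap} disappears under a small perturbation of the noise. Let $r$ be convex and $0<\varepsilon\le1$. Suppose that an estimator has risk at most $r(w)$ under the noise $g+\varepsilon\eta$, for every symmetric subgaussian $\eta$ independent of $g$. Apply it to $\varepsilon XZ+\varepsilon XZ'+g$, as in the proof of (a)$\Rightarrow$(b). This gives $\varepsilon\E\|Z\|/2\le\E r(\varepsilon Z)\le\E r(Z)$ for every noise-like $Z$. So regularization has risk at most $(4/\varepsilon)\,r(w)$, in every dimension.

\section{Conclusion}\label{sec:conc}

We showed that, under subgaussian noise, a symmetric convex regularizer attains every oracle inequality which can be stated in terms of it, up to a factor $4$, once it is paired with the right data fit. The inequalities which can be attained are, up to constants, those which hold on average over noise-like vectors. For sign invariant problems the data fit can be a dual $\Theta$-norm, and for the $k$-support and box-norms it is explicit in the sequence and multitask models.

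Several questions remain open. We have no efficient construction of the data fit for a general design. Our proofs use the evenness of $r$, and do not cover asymmetric constraints such as cones. Under exactly Gaussian noise the general guarantee carries a logarithmic factor. Theorem~\ref{thm:gap} shows that most of this factor is unavoidable for estimators which remain valid under subgaussian noise, but it does not exclude a better convex program designed for Gaussian noise alone.

\appendix
\section{}

We prove the compactness property used in Theorem~\ref{thm:main}.

\begin{lemma}\label{lem:compact}
Let $\cN$ be a noise model. Every $\varphi\in\Phi$ is even and convex, and $\varphi(0)\le\E\varphi(\eta)\le0$ for all $\eta\in\cN$. For every $c\ge0$, the set $\{\varphi\in\Phi:\varphi(0)\ge-c\}$ is compact under locally uniform convergence.
\end{lemma}

\begin{proof}
The first assertions hold for finite nonnegative combinations of members of $\Psi$. Evenness and convexity pass to limits. If $\varphi_j\to\varphi$, then $\varphi_j\ge\varphi_j(0)$ is bounded below uniformly in $j$, so Fatou's lemma gives $\E\varphi(\eta)\le0$.

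Let $\eta_0\in\cN$ have full support, and fix $R>0$. By a finite covering argument, there is $q>0$ such that every unit ball with center of norm at most $R+1$ contains $\eta_0$ with probability at least $q$. Let $\varphi\in\Phi$ satisfy $\varphi(0)\ge-c$, and let $\|u\|_2\le R$. By convexity, $\varphi\ge\varphi(u)$ on a halfspace containing $u$, and this halfspace contains one of these balls. Since $\varphi+c\ge0$,
\[
q\,(\varphi(u)+c)\le\E\varphi(\eta_0)+c\le c .
\]
The functions in the set are therefore convex and uniformly bounded on every ball, hence uniformly Lipschitz on every ball. The set is closed, so it is compact by the Arzel\`a--Ascoli theorem.
\end{proof}

\end{document}
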